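# How Efficient Can Minimum Distance Approximate Bayesian Computation Be? Models Whose Densities Jump

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum distance approximate Bayesian computation (MD-ABC) aims to match exact Bayes using a distance between datasets that requires no knowledge of the model. We study whether it can do so for independent data whose density has a parameter-dependent jump, which exact Bayes locates at rate $1/n$.

For piecewise smooth, light-tailed densities on the real line we prove two results. First, for a scalar parameter and tolerances of order $n^{-1/2-o(1)}$ that are $o(n^{-1/2})$, the Cramér–von Mises posterior is asymptotically Gaussian, with twice the sampling variance of its mean. Its width is of order $(n\log N)^{-1/2}$, where $N$ is the number of simulations per acceptance. Second, one model-free distance recovers the exact posterior in total variation, at an acceptance rate that is optimal up to an arbitrarily small power of $n$. The same procedure is robust to global misspecification and to outliers.

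For multivariate data no such distance exists. In a frontier model with $q$ covariates and a $\beta$-Hölder boundary, with synthetic samples of size $n$ and polynomial simulation cost, the best posterior contraction rate that any model-free distance can guarantee is $n^{-(2\beta+q)/(2\beta+2q)}$, up to logarithms.

## 1 Introduction

Approximate Bayesian computation (ABC) keeps the parameter draws whose simulated data resemble the observations. To avoid choosing summary statistics, Bernton et al. (2019) measure resemblance by the Wasserstein distance between empirical measures. Frazier (2020) uses the Hellinger and Cramér–von Mises (CvM) distances, and sets out the goal that concerns us here: a summary-free method that is as efficient as exact Bayes when the model is right, and robust when it is wrong.

The efficiency theory in Frazier (2020) concerns regular models. That paper also applies the method to the M/G/1 queue, where the density jumps at points that depend on the parameter, and where the support constraint is imposed by hand. Such jumps are common in models of queues, auctions and job search. Exact Bayes locates them at rate $1/n$ and is asymptotically optimal, whereas maximum likelihood generally is not (Ibragimov and Has'minskii, 1981; Hirano and Porter, 2003; Chernozhukov and Hong, 2004). Matching the posterior is therefore especially valuable in these models.

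Existing theory does not say whether a generic distance can match it. The concentration bounds of Bernton et al. (2019) and Legramanti et al. (2025) stop at the convergence rate of the empirical measure. Frazier et al. (2018) and Li and Fearnhead (2018) treat asymptotically normal summaries. Lawless et al. (2023) allow faster summaries, but the user must supply them. Nguyen (2026) obtains minimax rates in nonparametric problems.

We give three answers, all for independent observations.

1. **The CvM distance is far from efficient** (Theorem 4.1). For piecewise smooth densities on the line with one parameter, we find the limiting posterior and its cost at tolerances just below $n^{-1/2}$. Spending $N$ simulations per acceptance improves the root-$n$ rate by a factor of order only $\sqrt{\log N}$.
2. **For scalar data the goal can be met** (Theorem 4.2). One distance recovers the exact posterior in every model satisfying Assumptions 4.1–4.3. It is not told the number, positions or sizes of the jumps. It also satisfies a Hellinger oracle inequality under arbitrary misspecification.
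3. **For multivariate data it cannot** (Theorem 4.3). In a one-parameter frontier model, with synthetic samples of size comparable to $n$ and polynomial cost, every model-free distance loses a power of $n$ for some Hölder frontier. We determine the best exponent.

Sections 2 and 3 give the setting and the distances, and Section 4 states the results. Proofs are in the Appendix.

## 2 Implicit models and ABC inference

### 2.1 Setting

We observe $y=(y_1,\dots,y_n)$ and can simulate an iid sample $z=(z_1,\dots,z_m)$ from any member of a model $\{\mu_\theta:\theta\in\Theta\subset\mathbb R^d\}$. The prior is $\Pi$ and the exact posterior is $\Pi(\cdot\mid y)$. Unless stated otherwise, $y$ is iid from $\mu_\star=\mu_{\theta_\star}$.

We write $p_\theta$ for the density and $\hat\mu_y$ for the empirical measure. For scalar data, $F_\theta$ and $\hat F_y$ are the corresponding distribution functions.

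### 2.2 ABC posteriors

A *distance* is any measurable real function $\mathcal D(y,z)$, and need not be a metric. It is *model-free* if the same function is used for every simulator under consideration. The ABC likelihood and posterior at tolerance $\epsilon$ are
$$
\Lambda(\theta)=\mu_\theta^{\otimes m}\{z:\mathcal D(y,z)\le\epsilon\},\qquad \Pi_\epsilon(d\theta\mid y)\propto\Lambda(\theta)\,\Pi(d\theta).
$$

In practice the tolerance is usually a quantile of the simulated distances. Draw $\theta\sim\Pi$ and $z\sim\mu_\theta^{\otimes m}$, and accept the event of probability $\alpha$ on which $\mathcal D(y,z)$ is smallest, breaking ties with an independent uniform variable. We denote the law of an accepted $\theta$ by $\Pi^\alpha(\cdot\mid y)$. One draw costs $1/\alpha$ simulations on average.

## 3 Minimum distance ABC for densities with jumps

In this section the data are scalar and $m=n$.

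**Definition 3.1.** The CvM and Kolmogorov distances are
$$
\mathcal C(y,z)=\Big\{\int(\hat F_z-\hat F_y)^2\,d\hat\mu_y\Big\}^{1/2},\qquad \mathcal K(y,z)=\|\hat F_z-\hat F_y\|_\infty .
$$
The Hellinger distance is $\mathcal H(\mu,\mu')=\{\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\}^{1/2}$. Its interval version is
$$
\mathcal I(\mu,\mu')=\sup_{I\text{ an interval}}\big|\sqrt{\mu(I)}-\sqrt{\mu'(I)}\big|.
$$

The metric $\mathcal I$ applies directly to empirical measures and needs no bandwidth. Compton and Valiant (2025) use square roots of interval counts in a similar way for adaptive location estimation.

Our distance adds a very fine comparison in a few places chosen from $y$. Put $\ell=\log n$ and
$$
\tau_n=\ell/\sqrt n,\qquad w=\lceil\ell^{3/2}\rceil,\qquad K=\lceil\ell^{4/5}\rceil .
$$

**Definition 3.2.** Let $y_{(i)}$ denote the order statistics. For $\sqrt n\le i\le n-\sqrt n$, let
$$
T_i=\log\frac{y_{(i+w)}-y_{(i)}}{y_{(i)}-y_{(i-w)}},
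$$
with $T_i=0$ if either difference vanishes. *Mark* $i$ if $|T_i|>\ell^{-1/8}$ and $i$ is the smallest maximizer of $|T_{i'}|$ over $|i'-i|\le2w$.

The *windows* are $[y_{(1)},y_{(K)}]$, $[y_{(n-K+1)},y_{(n)}]$, and $[y_{(i-K)},y_{(i+K)}]$ for each marked $i$. Cover a window $[u,v]$ by the *cells*
$$
(u+(j-1)\delta,\;u+j\delta],\qquad 0\le j\le\lceil\ell^3\rceil,\qquad \delta=(v-u)/\lceil\ell^3\rceil .
$$
For the highest window use the mirror image of this construction. The two half-lines beyond the outermost cells are also cells. Define
$$
\mathcal J(y,z)=\{\mathcal I(\hat\mu_y,\hat\mu_z)-\tau_n\}_+ +\{\mathcal K(y,z)-\ell^{-1/4}n^{-1/2}\}_+ +\max_{\text{cells }I}|\hat\mu_y(I)-\hat\mu_z(I)| .
$$

**Remark 3.1.** The first term localizes the parameter and provides robustness. The second matches the smooth part of the likelihood, and the third matches the data near each jump. For all datasets,
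$$
\mathcal I(\hat\mu_y,\hat\mu_z)-\tau_n\le\mathcal J(y,z)\le5\,\mathcal I(\hat\mu_y,\hat\mu_z).\tag{1}
$$

## 4 Theoretical properties

The letters $c,C$ denote positive constants that may change between appearances. Sections 4.1 and 4.2 use the following conditions.

**Assumption 4.1.** The set $\Theta$ is compact and convex with nonempty interior, and $\Pi$ has a continuous positive density on it. There are $C^2$ functions $s_1(\theta)<\dots<s_r(\theta)$ such that, with $s_0=-\infty$ and $s_{r+1}=\infty$,
$$
p_\theta(x)=f_j(\theta,x)\quad\text{for }s_j(\theta)<x<s_{j+1}(\theta).
$$

- Either or both of $f_0,f_r$ may vanish identically.
- Every other $f_j$ is positive and $C^2$ on $\{(\theta,x):s_j(\theta)-c\le x\le s_{j+1}(\theta)+c\}$. On this set $f_j\le Ce^{-c|x|}$, and the first and second derivatives of $\log f_j$ are bounded by $C(1+|x|)^C$.
- For every $\theta$, $f_{j-1}\ne f_j$ at $x=s_j(\theta)$.

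**Assumption 4.2.** $\|F_\theta-F_{\theta'}\|_\infty\ge c|\theta-\theta'|$ on $\Theta$.

**Assumption 4.3.** The function $F_\star(1-F_\star)|p_\star'|/p_\star^2$ is bounded on the support of $\mu_\star$, excluding the jump points.

**Remark 4.1.** Assumption 4.3 is the usual condition for quantile processes (Csörgő and Révész, 1978). On compact, nondegenerate parameter sets, the three assumptions cover uniform laws with unknown endpoints, shifted exponentials with unknown rate, and truncated normals. Jumps inside the support are allowed.

### 4.1 The Cramér–von Mises posterior

Let $d=1$. Write $p_j^-$ and $p_j^+$ for the left and right limits of $p_\star$ at $s_j(\theta_\star)$, and put
$$
J_\star=\sum_{j=1}^r e_j\,s_j'(\theta_\star)^2(p_j^+-p_j^-)^2,
$$
where $e_j=2$ at an endpoint of the support and $e_j=1$ otherwise.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold with $d=1$, $\theta_\star$ interior and $J_\star>0$. Use the distance $\mathcal C$ with $m=n$. Suppose that $h_n=\sqrt n\epsilon_n\to0$ and $\log(1/h_n)=o(\log n)$. Let $\bar\theta_n$ be the ABC posterior mean and $\sigma_n^2=8\epsilon_n^2/(3J_\star)$. Then:*

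*(i) $\|\Pi_{\epsilon_n}(\cdot\mid y)-\mathcal N(\bar\theta_n,\sigma_n^2)\|_{TV}\to0$ in probability.*

*(ii) $(\bar\theta_n-\theta_\star)/\sigma_n\Rightarrow\mathcal N(0,1/2)$.*

*(iii) With $N_n=1/\sup_\theta\Lambda(\theta)$, we have $h_n^2\log N_n\to9/32$ in probability. Hence*
$$
\sigma_n^2=\frac{3+o_p(1)}{4J_\star\,n\log N_n}.
$$

**Remark 4.2.** A sampler that simulates fresh datasets needs on average at least $N_n$ of them per acceptance, however it proposes $\theta$. Tolerances below the range of the theorem cost still more. Within that range, a polynomial budget gives a width of order at least $(n\log n)^{-1/2}$, against $1/n$ for exact Bayes. By (i) and (ii), equal-tailed 95% intervals have limiting coverage $99.4\%$ in every such model.

### 4.2 Efficiency and robustness for scalar data

Define
$$
\rho(\theta,\theta')^2=|\theta-\theta'|^2+\sum_j|s_j(\theta)-s_j(\theta')|,\qquad A_\star=\tfrac12\{d+\operatorname{rank}\nabla s(\theta_\star)\}.
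$$
By Lemma A.1, $\rho$ is equivalent to the Hellinger distance on the model. The exact posterior occupies a region of prior mass of order $n^{-A_\star}$.

**Theorem 4.2.** *Let Assumptions 4.1–4.3 hold with $\theta_\star$ interior. Use the distance $\mathcal J$ with $m=n$ and $\alpha_n=n^{-A}$, for any fixed $A>A_\star$.*

*(i) (Efficiency.) $\|\Pi^{\alpha_n}(\cdot\mid y)-\Pi(\cdot\mid y)\|_{TV}\to0$ in probability.*

*(ii) (Robustness.) Suppose instead that $y$ is obtained from an iid sample from an arbitrary law $Q_n$ by changing at most $k_n$ observations in any way. Then, in probability and uniformly over $Q_n$, $k_n$ and the changes,*
$$
\Pi^{\alpha_n}\Big[\rho(\theta,\theta_\star)>C\Big\{\mathcal H(Q_n,\mu_{\theta_\star})+\sqrt{k_n/n}+\tau_n\Big\}\,\Big|\,y\Big]\to0 .
$$
*The constant $C$ depends only on the model. If $A>d$, the convergence is also uniform over all $\theta_\star\in\Theta$.*

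*(iii) (Cost.) If the conclusion of (i) holds for some distance and some sequence $\alpha_n'$, then $\alpha_n'=O(n^{-A_\star})$.*

**Remark 4.3.** Part (i) covers the whole joint posterior, including its non-Gaussian directions. Part (ii) does not require $Q_n$ to approach the model. With $k_n$ outliers in otherwise correct data, it locates every jump to within $C(k_n+\log^2n)/n$, although one outlier can make the likelihood vanish identically. Baraud and Birgé (2020) obtain Hellinger robustness for a posterior that requires evaluating the densities.

### 4.3 A limit on every distance for multivariate data

Let each observation be a pair $(x,v)\in[0,1]^q\times\mathbb R$ with density
$$
p_{g,\theta}(x,v)=\frac{e^{-(v-\theta)}\,\mathbf 1\{v\ge\theta+g(x)\}}{\int e^{-g}} .\tag{2}
$$
One may think of $v$ as a log wage offer that is observed when it exceeds a reservation level $\theta+g(x)$, as in Flinn and Heckman (1982).

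The function $g$ is a fixed part of the simulator, and only $\theta\in\mathbb R$ is unknown. The likelihood is proportional to $e^{n\theta}\mathbf 1[\theta\le\min_i\{v_i-g(x_i)\}]$, so exact Bayes has rate $1/n$ for every $g$.

Let $\mathcal G_\beta$ be the unit ball of the Hölder space of order $\beta>0$ on $[0,1]^q$, and put
$$
\nu=\frac{2\beta+q}{2\beta+2q}\in(1/2,1).
$$

**Theorem 4.3.** *In model (2), let the prior have a positive density on $\mathbb R$ whose logarithm is Lipschitz.*

*(i) Let $\mathcal D_n$ be any distances, and let $m_n\ge n$ and $\alpha_n\in(0,1]$, none of them depending on $g$. Put*
$$
r_n=m_n^{-\nu}\{\log(e/\alpha_n)\}^{-1/2}.
$$
*For every $\delta_n=o(r_n)$ there are a fixed $g\in\mathcal G_\beta$ and a subsequence of sample sizes along which, for almost every $\theta_\star$,*
$$
\Pi^{\alpha_n}(|\theta-\theta_\star|<\delta_n\mid y)\to0\quad\text{in probability}.
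$$

*(ii) Let $m=n$ and $\alpha_n=n^{-A}$ with $A\ge1$. There are distances depending only on $(q,\beta)$ such that, for every $g\in\mathcal G_\beta$ and every $\theta_\star$,*
$$
\Pi^{\alpha_n}(|\theta-\theta_\star|>Cn^{-\nu}\log^3n\mid y)\to0\quad\text{in probability}.
$$

**Remark 4.4.** Part (i) covers Wasserstein and kernel distances, Hellinger distances with data-driven bandwidths, and classifiers trained to separate $y$ from $z$. If $m_n\asymp n$ and $\log(1/\alpha_n)=o(n^{q/(q+\beta)})$, then $nr_n\to\infty$. So even $\exp\{o(n^{q/(q+\beta)})\}$ simulations per draw cannot secure the exact Bayes rate.

**Remark 4.5.** For $q=1$ and $\beta\le1$, $n^{-\nu}$ is the minimax rate for estimating the integral of an *unknown* frontier (Reiß and Selk, 2017). A model-free distance thus pays a nonparametric price in a one-parameter model. This does not follow from their lower bound, because the ABC posterior and its tolerance are both computed from the true simulator.

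## 5 Discussion

For the scalar models of Section 4.2, summary-free ABC can be both exact in the limit and robust, although the CvM distance is inefficient when a jump moves with the parameter. For the frontier model, redesigning the distance cannot give efficiency. Theorem 4.3 leaves room for polynomially larger synthetic samples, and for methods that learn from the simulator, such as trained summaries or regression adjustment. It bounds the concentration of the posterior and makes no claim about the posterior mean.

The results are asymptotic. The tuning of $\mathcal J$ was chosen for the proof, and its $n^{o(1)}$ overhead may be large at practical sample sizes. We do not treat cusps or dependent data. In particular, the dependent inter-departure times of the M/G/1 queue are outside our assumptions.

## Appendix A: Proofs of main results

We write $t=\sqrt n(\theta-\theta_\star)$, and "whp" for "with probability tending to one over the observed data".

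We use the theorem of Komlós, Major and Tusnády (1975), abbreviated KMT: a uniform empirical process $\mathbb G$ can be coupled with a Brownian bridge $W$ so that
$$
P\{\sqrt n\|\mathbb G-W\|_\infty>C\log n+x\}\le Ce^{-cx}.
$$

### A.1 Proof of Theorem 4.1

**Step 1: reduction to Brownian bridges.** Away from the jumps, the derivative of $F_\theta$ at $\theta_\star$ is
$$
\dot F(x)=\int_{-\infty}^x\partial_\theta p_{\theta_\star}-\sum_{j:\,s_j(\theta_\star)<x}s_j'(\theta_\star)(p_j^+-p_j^-).
$$
Let $\xi=\dot F\circ F_\star^{-1}$ on $(0,1)$, extended by zero. It has bounded variation, and its jumps are those displayed.

Assumption 4.1 gives $\|\mu_\theta-\mu_\star\|_{TV}\le C|\theta-\theta_\star|$. It also gives
$$
|F_\theta(x)-F_\star(x)-(\theta-\theta_\star)\dot F(x)|\le C|\theta-\theta_\star|^2
$$
unless $x$ is within $C|\theta-\theta_\star|$ of a jump.

Let $U_i=F_\star(y_i)$. Let $\mathbb G$ and $\mathbb G'$ be the empirical processes of the $U_i$ and of the $F_\theta(z_i)$. Then
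$$
\sqrt n(\hat F_z-\hat F_y)(y_i)=\mathbb G'(F_\theta(y_i))-\mathbb G(U_i)+\sqrt n(F_\theta-F_\star)(y_i).\tag{3}
$$
Couple these processes with independent bridges $W,W'$. Except with probability $\eta_n=C\exp(-cn^{0.02})$, each coupling error is at most $n^{-1/4}$ and each bridge has $\frac13$-Hölder norm at most $n^{0.01}$.

Suppose $|t|\le n^{0.01}$. The fraction of observations within $Cn^{-0.49}$ of a jump is $O_p(n^{-0.49})$. Hence (3) equals $(W'-W+t\xi)(U_i)$ up to an error whose root mean square is $O_p(n^{-0.15})$.

Next replace $W'-W$ by its linear interpolant on $\lceil n^{1/4}\rceil$ equal intervals, at a uniform cost $O(n^{-0.07})$. After adding $t\xi$, the square of the resulting function has variation $O(n^{0.27})$. Its empirical and Lebesgue integrals therefore differ by $O_p(n^{-0.23})$.

Define
$$
\Gamma(t,u)=P(\|W'-W+t\xi\|_2\le u\mid W).
$$
We have shown that whp, for all $|t|\le n^{0.01}$,
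$$
\Gamma(t,h_n-n^{-1/20})-\eta_n\le\Lambda(\theta)\le\Gamma(t,h_n+n^{-1/20})+\eta_n.\tag{4}
$$

For larger $|t|$, note that $\|F_\theta-F_\star\|_{L^2(\mu_\star)}\ge c|\theta-\theta_\star|$. Near $\theta_\star$ this holds because $\xi\ne0$. Elsewhere it follows from compactness and Assumption 4.2, since equality of $F_\theta$ and $F_\star$ on the support of $\mu_\star$ forces equality everywhere.

The functions $(F_\theta-F_\star)^2/|\theta-\theta_\star|^2$ have uniformly bounded variation, so whp the same lower bound holds in $L^2(\hat\mu_y)$. By (3) and the Dvoretzky–Kiefer–Wolfowitz inequality, $\Lambda(\theta)\le\eta_n$ for $|t|>n^{0.01}$.

**Step 2: exponential tilting.** Logarithmic asymptotics for randomly centred balls go back to Dereich (2003). Here we also need ratios of such probabilities.

In the basis $\sqrt2\sin(\pi ju)$, write the coefficients of $W,W',\xi$ as $X_j/(\pi j)$, $Z_j/(\pi j)$ and $\gamma_j/(\pi j)$. The $X_j,Z_j$ are independent standard normals. Integration by parts gives
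$$
\gamma_j=\sqrt2\int_{[0,1]}\cos(\pi ju)\,d\xi(u),
$$
so the $\gamma_j$ are bounded. The Cesàro limit of $2\cos(\pi ju)\cos(\pi jv)$ is $0$ if $u\ne v$, is $1$ if $u=v\in(0,1)$, and is $2$ if $u=v\in\{0,1\}$. Thus $\gamma_j^2$ has Cesàro limit $J_\star$.

Put $\kappa=3/(4h_n^2)$, so that $\kappa\to\infty$ and $\kappa=n^{o(1)}$. Let $\lambda_j=\kappa^2/(\kappa^2+\pi^2j^2)$. Integral comparison and Abel summation give
$$
\sum\lambda_j=\tfrac\kappa2+O(1),\quad\sum\lambda_j^2=\tfrac\kappa4+O(1),\quad V_n:=\sum\lambda_j\gamma_j^2\sim\tfrac{J_\star\kappa}2,\quad\sum\lambda_j^2\gamma_j^2\sim\tfrac{J_\star\kappa}4.\tag{5}
$$

Let $S=\kappa^2\|W'-W+t\xi\|_2^2$ and $c_j=X_j-t\gamma_j$. Gaussian integration yields
$$
M(t):=E(e^{-S/2}\mid W)=\Big(\frac\kappa{\sinh\kappa}\Big)^{1/2}\exp\Big(-\tfrac12\sum\lambda_jc_j^2\Big)=M(0)\,e^{t\Delta_n-t^2V_n/2},
$$
where $\Delta_n=\sum\lambda_j\gamma_jX_j$.

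Under the law tilted by $e^{-S/2}/M(t)$, the variable $S$ is distributed as $\sum\lambda_j(Z_j-\sqrt{1-\lambda_j}\,c_j)^2$. Call its density $q_t$. Then
$$
\Gamma(t,u)=M(t)\,e^{\kappa^2u^2/2}\int_0^\infty e^{-x/2}q_t(\kappa^2u^2-x)\,dx.\tag{6}
$$
Since $\lambda_j\ge1/2$ for $j\le\kappa/\pi$, the characteristic function of $q_t$ at $\zeta$ has modulus at most $(1+\zeta^2)^{-\lfloor\kappa/\pi\rfloor/4}$. In particular, $q_t\le C\kappa^{-1/2}$ for all $t$.

Now fix $R$. The following hold uniformly over $|t|\le R/\sqrt\kappa$.

- The mean of $q_t$ is $\sum\lambda_j+\sum\lambda_j(1-\lambda_j)c_j^2$. It differs by $O_p(1)$ from its value at $t=0$, which is $3\kappa/4+O_p(\sqrt\kappa)$.
- The variance is $\sum\lambda_j^2\{2+4(1-\lambda_j)c_j^2\}=\{v_0+o_p(1)\}\kappa$ for a constant $v_0>0$.
- The third absolute central moments of the summands add up to $O_p(\kappa)$.

Lyapunov's theorem and Fourier inversion, dominated by the bound above, show that the standardized $q_t$ converges uniformly to the normal density.

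For $u=h_n\pm n^{-1/20}$ we have $\kappa^2u^2=3\kappa/4+o(1)$. The integral in (6) is therefore $\kappa^{-1/2}\{D_n+o_p(1)\}$, where $D_n$ does not depend on $t$ and both $D_n$ and $1/D_n$ are $O_p(1)$. For arbitrary $t$ the integral is at most $C\kappa^{-1/2}$.

**Step 3: conclusion.** Let $G_n=M(0)e^{3\kappa/8}\kappa^{-1/2}D_n$. By (5),
$$
\log G_n=-\tfrac\kappa2-\tfrac\kappa4+\tfrac{3\kappa}8+o_p(\kappa)=-\frac{9+o_p(1)}{32h_n^2}.
$$
So $\eta_n/G_n$ is smaller than every negative power of $n$.

By (4) and (6),
$$
\Lambda(\theta)/G_n=\{1+o_p(1)\}\,e^{t\Delta_n-t^2V_n/2}
$$
uniformly for $|t|\le R/\sqrt\kappa$. On all of $\Theta$, the left side is at most $O_p(1)e^{t\Delta_n-t^2V_n/2}+\eta_n/G_n$.

Dominated convergence in the variable $\sqrt\kappa\,t$ shows that the posterior of $t$ merges with $\mathcal N(\Delta_n/V_n,1/V_n)$ in total variation. It also shows that the posterior mean of $t$ is $\Delta_n/V_n+o_p(\kappa^{-1/2})$.

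By (5), $1/(nV_n)\sim\sigma_n^2$, and $\Delta_n$ is centred Gaussian with variance asymptotic to $V_n/2$. This gives (i) and (ii). Since $\Delta_n^2/V_n=O_p(1)$, we have $\log\sup\Lambda=\log G_n+O_p(1)$, which gives (iii). ∎

### A.2 Proof of Theorem 4.2

We use Lemmas A.1–A.3 below. Let
$$
L(\theta;y)=\prod_i\frac{p_\theta(y_i)}{p_\star(y_i)},\qquad B_R=\{\theta:\rho(\theta,\theta_\star)\le R/\sqrt n\}.
$$

**Part (i).** Let $\Lambda$ be the ABC likelihood at tolerance zero, and write $P_\theta$ for probabilities over $z$ with $y$ fixed. Acceptance is the intersection of three events:

- $E_1$: all cell counts agree;
- $E_2$: $\sqrt n\,\mathcal K(y,z)\le h$, where $h=\ell^{-1/4}$;
- $E_3$: $\mathcal I(\hat\mu_y,\hat\mu_z)\le\tau_n$.

We will prove that $\Lambda(\theta_\star)\ge n^{-o(1)}$ whp, and that
$$
\int\Big|\frac{\Lambda(\theta)}{\Lambda(\theta_\star)}-L(\theta;y)\Big|\,\Pi(d\theta)=o_p(n^{-A_\star}).\tag{7}
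$$
By Lemma A.2, (7) implies that the zero-tolerance posterior merges with the exact one. The two claims also give $\int\Lambda\,d\Pi\ge n^{-A_\star-o(1)}>\alpha_n$ whp, in which case $\Pi^{\alpha_n}$ equals the zero-tolerance posterior. So they imply (i).

**Step 1: acceptance at $\theta_\star$.** Let $U$ be the union of the cells, $n_I$ the observed count in cell $I$, and $n_U=\sum n_I$. Then
$$
P_\theta(E_1)=\frac{n!}{(n-n_U)!}\{1-\mu_\theta(U)\}^{n-n_U}\prod_I\frac{\mu_\theta(I)^{n_I}}{n_I!}.\tag{8}
$$
Lemma A.3 gives $P_\star(E_1)\ge e^{-CK\log\ell}=n^{-o(1)}$ whp.

Divide $[0,1]$ into $\lceil h^{-3}\rceil$ equal intervals. Call a sample from $\mu_\star$ *regular* if its uniform empirical process $\mathbb G$ is bounded by $\ell$ and oscillates by at most $h/8$ on each interval. By KMT and the Brownian modulus of continuity, $y$ is regular whp.

Classify regular samples by the values of $\lfloor8\mathbb G/h\rfloor$ at the grid points. There are $\exp\{O(\ell^{3/4}\log\ell)\}$ classes, so whp the class of $y$ has probability at least $\exp(-\ell^{0.76})$. Any $z'$ in that class has $\sqrt n\,\mathcal K(y,z')\le h/2$.

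Given $E_1$, the sample $z$ consists of $n_U$ points in $U$ and $n-n_U$ iid points from $\mu_\star(\cdot\mid U^c)$. Take the latter to be the first points outside $U$ in an iid sequence from $\mu_\star$, and let $z'$ be the first $n$ terms of that sequence. Since $n\mu_\star(U)=O(K)$, the two samples differ in at most $C\ell^2$ points, except with probability $1/n$. Hence
$$
P_\star(E_2\mid E_1)\ge\exp(-\ell^{0.76})-1/n.
$$
Lemma A.1 gives $P_\star(E_3^c)\le e^{-c\ell^2}$ whp. Therefore, whp,
$$
\Lambda(\theta_\star)\ge P_\star(E_1)\,e^{-o(K)}\ge n^{-o(1)}.\tag{9}
$$

**Step 2: distant parameters.** Let $Z=B_{C_0\ell}$, with $C_0$ so large that $\mathcal I(\mu_\theta,\mu_\star)>2\tau_n$ outside $Z$. By Lemma A.1, whp $\Lambda(\theta)\le e^{-c\ell^2}$ for all $\theta\notin Z$. By (9), the integral of $\Lambda/\Lambda(\theta_\star)$ over $Z^c$ is $o_p(n^{-A_\star})$.

**Step 3: a jump leaves its window.** Let $Z'\subset Z$ be the set where every interior jump $s_j(\theta)$ lies in the window containing $s_j(\theta_\star)$.

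On $Z$, the jumps move by $O(\ell^2/n)$. Also $f_j(\theta,x)/f_j(\theta_\star,x)=1+O(\ell^C/\sqrt n)$ for $|x|\le C\ell$, and the mass beyond that range is at most $n^{-2}$.

For each window, let $V$ be the union of its cells, including the adjacent half-line for an end window. By (8), $P_\theta(E_1)/P_\star(E_1)\le2\prod_VR_V$, where
$$
R_V=e^{-n\{\mu_\theta(V)-\mu_\star(V)\}}\prod_{I\subset V:\,n_I>0}\{\mu_\theta(I)/\mu_\star(I)\}^{n_I}.
$$
The following bounds are uniform over $Z$.

- At an unbounded end of the support, $R_V=1+o(1)$.
- At a finite endpoint, $R_V=0$ if the endpoint has passed the extreme observation. Otherwise it has moved inwards by at most $O_p(1/n)$, and $R_V=O_p(1)$.
- At an interior jump, suppose that $s_j(\theta)>s_j(\theta_\star)$; the other case is symmetric. If the part of $(s_j(\theta_\star),s_j(\theta))$ inside $V$ has length $v/n$, it contains $p_j^+v+O_p(\sqrt K)$ observations. So
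$$
\log R_V=-v\{p_j^--p_j^+-p_j^+\log(p_j^-/p_j^+)\}+O_p(\sqrt K),
$$
and the expression in braces is strictly positive.

On $Z\setminus Z'$, some interior jump has $v\ge cK$. By (9), $\Lambda(\theta)/\Lambda(\theta_\star)\le e^{-cK}$ there whp. Since $\Pi(Z)\le\ell^Cn^{-A_\star}$, the integral of this ratio over $Z\setminus Z'$ is $o_p(n^{-A_\star})$.

**Step 4: comparison of likelihoods on $Z'$.** By Lemma A.3, accepted samples lie in the support of $\mu_\star$ and in $[-C\ell,C\ell]$. Hence
$$
\Lambda(\theta)/\Lambda(\theta_\star)=E_\star\{L(\theta;z)\mid E_1\cap E_2\cap E_3\}.
$$
We compare $L(\theta;z)$ with $L(\theta;y)$ for each accepted $z$.

On the $j$th piece of $p_\star$, put $\psi_\theta(x)=\log\{f_j(\theta,x)/f_j(\theta_\star,x)\}$. Its derivative and its jumps are bounded by $C|\theta-\theta_\star|(1+|x|)^C$. Integration by parts gives
$$
\sum_i\psi_\theta(z_i)-\sum_i\psi_\theta(y_i)=-n\int(\hat F_z-\hat F_y)\,d\psi_\theta .
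$$
By $E_2$, the range $|x|\le C_1\log\ell$ contributes at most $C|t|h(\log\ell)^C=o(1)|t|$.

Beyond that range, $E_3$ gives
$$
|\hat F_z-\hat F_y|\le\tau_n\Big[2\{\hat F_y\wedge(1-\hat F_y)\}^{1/2}+\tau_n\Big].
$$
The square root has expectation at most $Ce^{-c|x|}$, and the integrand vanishes for $|x|>C\ell$. For large $C_1$, this range also contributes $o_p(1)|t|$.

The function $\log(p_\theta/p_\star)-\psi_\theta$ vanishes except between $s_j(\theta_\star)$ and $s_j(\theta)$. At an interior jump it equals $\pm\log(p_j^-/p_j^+)+O(\ell/\sqrt n)$ there. At an endpoint that has moved inwards it equals $-\infty$.

Let $\mathcal E(y)$ be the set of $\theta$ for which some $s_j(\theta)$ is within $1/(n\ell^2)$ of an observation. Whp $\theta_\star\notin\mathcal E(y)$.

For $\theta\in Z'\setminus\mathcal E(y)$, the old and new positions of each interior jump lie in unoccupied cells. So $y$ and $z$ have the same number of points between them, and this number is $O(K)$. The two likelihoods also vanish together.

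For any $\theta\in Z'$, these counts differ by at most one. Moreover $z_{(1)}\le y_{(1)}$ and $z_{(n)}\ge y_{(n)}$ by the placement of the outer cells, so $L(\theta;y)=0$ implies $L(\theta;z)=0$.

Consequently, for some $\eta_n=o_p(1)$,
$$
\frac{\Lambda(\theta)}{\Lambda(\theta_\star)}=L(\theta;y)\,e^{O(\eta_n(1+|t|))}\ \text{ on }Z'\setminus\mathcal E(y),\qquad\frac{\Lambda(\theta)}{\Lambda(\theta_\star)}\le Ce^{\eta_n|t|}L(\theta;y)\ \text{ on }Z'.\tag{10}
$$

**Step 5: integration.** Fix $R$. Whp $B_R\subset Z'$. We have $E\int_{B_R}L\,d\Pi\le\Pi(B_R)=O(n^{-A_\star})$. A change of measure gives
$$
E\int_{B_R\cap\mathcal E(y)}L\,d\Pi\le\int_{B_R}\mu_\theta^{\otimes n}\{y:\theta\in\mathcal E(y)\}\,\Pi(d\theta)\le C\ell^{-2}\,\Pi(B_R).
$$
By (10), $B_R$ contributes $o_p(n^{-A_\star})$ to (7). By Steps 2–4, its complement contributes at most
$$
C\int_{B_R^c}e^{|t|}L\,d\Pi+o_p(n^{-A_\star}).
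$$
Let $R\to\infty$ and apply Lemma A.2. This proves (7), and hence (i).

**Part (ii).** Put $b_n=\mathcal H(Q_n,\mu_{\theta_\star})+\sqrt{k_n/n}+\tau_n$. Changing $k_n$ points moves an empirical measure by at most $\sqrt{k_n/n}$ in $\mathcal I$. So Lemma A.1 gives $\mathcal I(\hat\mu_y,\mu_{\theta_\star})\le b_n$ whp.

By (1), a simulation at any $\theta\in B_1$ has $\mathcal J\le Cb_n$ with probability at least $1/2$. For large $n$ we have $\Pi(B_1)>2\alpha_n$, so the tolerance is at most $Cb_n$.

The draws with $\mathcal I(\hat\mu_z,\mu_\theta)>\tau_n$ make up a fraction at most $e^{-c\ell^2}/\alpha_n\to0$ of those accepted. For the other accepted draws, (1) and the triangle inequality give $\mathcal I(\mu_\theta,\mu_{\theta_\star})\le Cb_n$. Lemma A.1 then gives $\rho(\theta,\theta_\star)\le Cb_n$.

For uniformity, note that $B_1\supset\{\theta\in\Theta:|\theta-\theta_\star|\le c/n\}$. By convexity, $\Pi(B_1)\ge cn^{-d}$ for every $\theta_\star\in\Theta$.

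**Part (iii).** Every distance satisfies $\Pi^{\alpha}(B_R\mid y)\le\Pi(B_R)/\alpha$. By Lemma A.2, there is an $R$ such that $\Pi(B_R\mid y)\ge3/4$ with probability at least $1/2$, for all large $n$. Merging of the posteriors therefore forces $\alpha_n'\le2\Pi(B_R)=O(n^{-A_\star})$. ∎

### A.3 Proof of Theorem 4.3

**Part (i).** Raising the whole frontier shifts the ABC posterior. We write this shift as a sum of local changes to the frontier, and show that an acceptance event of probability $\alpha$ cannot respond strongly to many of them.

Fix an integer $L\ge1$ and put $k=(L+1)^q$. Take a smooth partition of unity $b_1,\dots,b_k\ge0$ on $[0,1]^q$, formed from translates of one rescaled bump, with supports in cubes of side $2/L$. The indices split into $2^q$ classes, within each of which the supports have disjoint interiors.

For a fixed $g_0$ with $|g_0|\le1$, and an amplitude $0<a\le\min(1,k/m)$, let
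$$
g_\omega=g_0+a\sum_j\omega_jb_j ,
$$
where the $\omega_j$ are iid with density $3u^2$ on $[0,1]$. We claim that for large $n$, and all $\theta_\star$ and $\delta>0$,
$$
E\,\Pi^\alpha(|\theta-\theta_\star|<\delta\mid y)\le C\delta\Big\{1+a^{-1}\sqrt{k\log(e/\alpha)}\Big\}.\tag{11}
$$
Here both the data and the simulator use $g_\omega$, and $E$ averages over $(\omega,y)$. The constant depends only on $q$ and the prior.

Let $\phi$ increase linearly from $0$ to $1$ on $[\theta_\star-\delta,\theta_\star+\delta]$ and be constant on either side. For fixed $y$, let $\Phi(\omega)$ be the ABC posterior mean of $\phi(\theta)$.

Let $P$ and $P'$ be two joint laws of $\theta$, $z$ and the tie-breaking variable, with level-$\alpha$ acceptance events $\mathcal A$ and $\mathcal A'$. These events are nested, because the distance is the same. Therefore
$$
|P'(\phi\mathbf 1_{\mathcal A'})-P(\phi\mathbf 1_{\mathcal A})|\le|(P'-P)(\phi\mathbf 1_{\mathcal A})|+|(P'-P)(\mathcal A)|.\tag{12}
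$$
The joint law is Lipschitz in $\omega$ in total variation, so $\Phi$ is Lipschitz.

**Step 1: a global shift.** Adding $u$ to every $\omega_j$ replaces $p_{g,\theta}$ by $p_{g,\theta+au}$. This is equivalent to keeping the simulator and translating both $\phi$ and the prior by $au$. Translation changes the prior density by a factor $e^{O(au)}$. So (12) gives
$$
\Phi(\omega+u\mathbf 1)=\int\phi(\theta-au)\,\Pi^\alpha(d\theta\mid y)+O(au).
$$
At each point of differentiability, and hence for almost every $\omega$,
$$
-\sum_j\partial_j\Phi(\omega)\ge a\Big\{\frac{\Pi^\alpha(|\theta-\theta_\star|<\delta\mid y)}{2\delta}-C\Big\}.\tag{13}
$$

**Step 2: local changes.** Let $\omega^{(j)}$ be obtained by raising $\omega_j$ to any value $u_j\in[\omega_j,1]$. We show that
$$
\sum_j\{\Phi(\omega^{(j)})-\Phi(\omega)\}^2\le C\log(e/\alpha).\tag{14}
$$
The argument is that of the level-one inequality (Talagrand, 1996).

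Let $P$ be the joint law under $\omega$. Let $H_j$ be the event that no synthetic point lies between $\theta+g_\omega$ and $\theta+g_{\omega^{(j)}}$. This region has probability at most $Ca/k\le C/m$ for each point, and that probability does not depend on $\theta$. Thus $P(H_j)\ge c$. By (2), the joint law under $\omega^{(j)}$ is exactly $P(\cdot\mid H_j)$.

Within one class of indices, the $H_j$ are the events that disjoint multinomial cells are empty. Multinomial counts are negatively associated, and decreasing functions of separate counts remain so (Joag-Dev and Proschan, 1983). Hoeffding's bound on the moment generating function therefore holds for sums of these indicators with coefficients of one sign.

Split the indices by class and by sign, and apply Hölder's inequality. For any vector $\chi$, this shows that
$$
S_\chi=\sum_j\chi_j\{\mathbf 1_{H_j}-P(H_j)\}
$$
is sub-Gaussian with variance factor $C|\chi|^2$.

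For $0\le f\le\mathbf 1_{\mathcal A}$, choose $\chi_j=\operatorname{Cov}_P(f,\mathbf 1_{H_j})$. Since $P(\mathcal A)=\alpha$,
$$
|\chi|^2=P(fS_\chi)\le P(\mathbf 1_{\mathcal A}|S_\chi|)\le C\alpha|\chi|\sqrt{\log(e/\alpha)}.
$$
Also $P(f\mid H_j)-P(f)=\chi_j/P(H_j)$. Apply this with $f=\phi\mathbf 1_{\mathcal A}$ and with $f=\mathbf 1_{\mathcal A}$, and use (12). This proves (14).

**Step 3: integration by parts.** We now average over $\omega$, as in the proof of the van Trees inequality. Given $y$ and the other coordinates, $\omega_j$ has density proportional to
$$
\omega_j^2\Big(\int e^{-g_\omega}\Big)^{-n}\quad\text{on }[0,u_j],
$$
where $u_j\le1$ is the largest value that keeps the frontier below the data.

This density vanishes at zero. Its logarithmic derivative $\zeta_j$ satisfies
$$
0\le\zeta_j\le2/\omega_j+Cna/k\le2/\omega_j+C,
$$
so $E\zeta_j^2\le C$.

With this choice of $u_j$, the function $\Phi(\omega^{(j)})-\Phi(\omega)$ vanishes at $\omega_j=u_j$. Integration by parts has no boundary terms, and gives
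$$
E\,\partial_j\Phi=E\big[\{\Phi(\omega^{(j)})-\Phi(\omega)\}\,\zeta_j\big].
$$
By Cauchy–Schwarz and (14), $|E\sum_j\partial_j\Phi|\le C\sqrt{k\log(e/\alpha)}$. Together with (13), this proves (11).

**Step 4: one fixed frontier.** Choose large $n_1<n_2<\cdots$ with $\delta_{n_i}/r_{n_i}\le i^{-4}$. At $n_i$, with $m=m_{n_i}$, take
$$
L=\lceil m^{1/(q+\beta)}\rceil,\qquad a=c_0\,i^{-2}k/m.
$$
The layer $a\sum\omega_jb_j$ has Hölder norm at most $CaL^\beta\le Cc_0i^{-2}$. For small $c_0$, the sum $g$ of these layers, drawn independently, lies in $\mathcal G_\beta$.

Apply (11) to layer $i$, conditionally on the others. The expected posterior mass within $\delta_{n_i}$ of $\theta_\star$ is at most $Ci^2\delta_{n_i}/r_{n_i}\le Ci^{-2}$.

Sum over $i$ and integrate over $\theta_\star\sim\Pi$. By Fubini's theorem, there is a $g$ for which the expected masses are summable for almost every $\theta_\star$. This proves (i).

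**Part (ii).** Divide $[0,1]^q$ into $k=L^q$ cubes, with $L=\lceil n^{1/(q+\beta)}\rceil$. Put $b=k/n\asymp L^{-\beta}$. The covariate density is at least $e^{-2}$. So, except with probability $e^{-c\ell^2}$, each cube contains at least $n_0=\lfloor n/(10k)\rfloor$ observations.

In each cube, consider the polynomials of degree less than $\beta$ that lie below the first $n_0$ observations in that cube, as in Jirak et al. (2014). Take the supremum of their averages over the cube. Let $T$ be the mean of these $k$ suprema, with $T=0$ if it is undefined or infinite. Use the distance $|T(y)-T(z)|$.

In a given cube, Taylor's theorem supplies a polynomial $P_0$ with $\theta+g-Cb\le P_0\le\theta+g$. Divide the cube into $R^q$ subcubes, with $R$ a large constant. Except with probability $e^{-c\ell^2}$, each subcube contains one of the $n_0$ points within $b\ell^2$ of the frontier.

Suppose $P$ is feasible and has average at least that of $P_0$. Equivalence of norms on polynomials of bounded degree gives
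$$
\|P-P_0\|_\infty\le C\sup(P-P_0)_+\le Cb\ell^2+CR^{-1}\|P-P_0\|_\infty .
$$
For large $R$, each supremum is therefore within $Cb\ell^2$ of the average of $\theta+g$ over its cube.

After extending the sample to an infinite sequence, the suprema are independent, and their laws depend on $\theta$ only by translation. Truncate them to the ranges just found and apply Hoeffding's inequality. This gives a constant $c_n(g)$ such that, except with probability $e^{-c\ell^2}$,
$$
|T-\theta-c_n(g)|\le u_n:=Cb\ell^3/\sqrt k\asymp n^{-\nu}\ell^3 .
$$

For large $n$, $\Pi(|\theta-\theta_\star|\le u_n)>2\alpha_n$, so whp the tolerance is at most $3u_n$. The posterior mass of $\{|\theta-\theta_\star|>5u_n\}$ is then at most $e^{-c\ell^2}/\alpha_n\to0$. ∎

### A.4 Additional lemmas

**Lemma A.1.** *For an iid sample of size $n$ from any law $\mu$ on $\mathbb R$, and for large $n$,*
$$
P\{\mathcal I(\hat\mu,\mu)>\tau_n/2\}\le e^{-c\ell^2}.
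$$
*Under Assumptions 4.1 and 4.2,*
$$
c\rho(\theta,\theta')\le\mathcal I(\mu_\theta,\mu_{\theta'})\le\mathcal H(\mu_\theta,\mu_{\theta'})\le C\rho(\theta,\theta').
$$
*If also $\theta_\star$ is interior, then $\Pi\{\rho(\theta,\theta_\star)\le u\}\asymp u^{2A_\star}$ for $u\le1$.*

*Proof.* The Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Theorem 5.1) give
$$
P\Big[\sup_I\frac{|\hat\mu(I)-\mu(I)|}{\{\hat\mu(I)\vee\mu(I)\}^{1/2}}>x\Big]\le Cn^2e^{-nx^2/4},
$$
where $I$ ranges over intervals. The supremum dominates $\mathcal I(\hat\mu,\mu)$, which proves the first claim.

The inequality $\mathcal I\le\mathcal H$ holds for all laws, by the triangle inequality in $L^2$. Assumption 4.2 gives $\mathcal I\ge c|\theta-\theta'|$, so it remains to consider close pairs.

For such pairs, the interval between $s_j(\theta)$ and $s_j(\theta')$ gives $\mathcal I^2\ge c|s_j(\theta)-s_j(\theta')|$. These intervals contribute at most $C\rho^2$ to $\mathcal H^2$. The rest of the line contributes at most $C|\theta-\theta'|^2$.

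Finally, $\rho(\theta_\star+v,\theta_\star)^2\asymp|v|^2+|\nabla s(\theta_\star)v|$, which gives the volume estimate. ∎

**Lemma A.2.** *Under Assumptions 4.1 and 4.2, with $\theta_\star$ interior, $n^{A_\star}\int L\,d\Pi$ is bounded away from zero in probability. For every $\eta>0$,*
$$
\lim_{R\to\infty}\limsup_nP\Big(n^{A_\star}\int_{B_R^c}e^{|t|}L\,d\Pi>\eta\Big)=0 .
$$

*Proof.* For $\theta\in B_u$, we have $P(L<1/4)\le4E(\sqrt L-1)^2\le Cu^2$. With probability at least $1-2Cu^2$, we thus have $L\ge1/4$ on half the prior mass of $B_u$. Taking $u$ small proves the first claim.

On the shell $B_{2R}\setminus B_R$, the vector
$$
\big(\sqrt n(\theta-\theta_\star)/R,\;n\{s(\theta)-s(\theta_\star)\}/R^2\big)
$$
is bounded. By Lemma A.1, the shell splits into a bounded number of sets $S$ whose Hellinger diameter is at most half their distance from $\mu_\star$. Hellinger balls are convex, so every mixture over such an $S$ is at distance at least $cR/\sqrt n$ from $\mu_\star$.

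Following Walker (2004), write $\int_SL\,d\Pi/\Pi(S)$ as a product of predictive densities divided by $p_\star$. Each predictive density is a mixture over $S$, so the conditional mean of the square root of each factor is at most $1-cR^2/n$. Hence
$$
E\Big(n^{A_\star}\int_Se^{|t|}L\,d\Pi\Big)^{1/2}\le CR^{A_\star}e^{R-cR^2}.
$$
Sum over the sets $S$ and over dyadic shells, and apply Markov's inequality. ∎

**Lemma A.3.** *Under Assumptions 4.1 and 4.3, the following hold whp.*

1. *There is exactly one mark for each interior jump, and there are no other marks. Each corresponding window extends between $cK/n$ and $CK/n$ on both sides of its jump.*
2. *The cells are disjoint. Their union contains $O(K)$ observations and has $\mu_\star$-mass $O(K/n)$.*
3. *The bounded cells lie in the support of $\mu_\star$ and in $[-C\ell,C\ell]$. In a window at a jump, they have length at most $1/(n\ell^2)$ and contain at most one observation each.*
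4. *Every occupied cell has $\mu_\star$-mass at least $\ell^{-C}/n$.*

*Proof.* Let $U_{(i)}=F_\star(y_{(i)})$. Bernstein's inequality and a union bound give, whp and uniformly in $i$,
$$
U_{(i+w)}-U_{(i)}=(w/n)\{1+O(\ell^{-1/4})\}.
$$
Assumption 4.3 says that, away from the jumps,
$$
\Big|\frac d{du}\log p_\star(F_\star^{-1}(u))\Big|\le\frac C{u(1-u)}.\tag{15}
$$
Hence $|T_i|\le C\ell^{-1/4}$, which is below the marking threshold, unless $[y_{(i-w)},y_{(i+w)}]$ contains a jump.

Consider an interior jump $s$, with limits $p^\pm$ and with $i_0$ observations below it. The maximal inequality for the empirical counting process gives, uniformly for $|j|\le2w$,
$$
n\{U_{(i_0+j)}-F_\star(s)\}=j+O_p(\sqrt w).
$$
So $T_{i_0+j}=\Psi(j/w)+O_p(w^{-1/2})$ uniformly for $|j|\le w$, where for $0\le v\le1$
$$
\Psi(v)=-\log\{v+(1-v)p^+/p^-\},\qquad\Psi(-v)=\log\{v+(1-v)p^-/p^+\}.
$$
We have $|\Psi(0)|-|\Psi(v)|\ge c|v|$ on $[-1,1]$. Thus there is exactly one mark near $i_0$, at a distance $O_p(\sqrt w)=o_p(K)$ in rank. Claims 1 and 2 follow, since the end windows and their half-lines also have mass of order $K/n$.

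At a jump, the cells have length of order $K/(n\ell^3)$. The probability that two observations within $\ell/n$ of a jump are closer than $1/(n\ell^2)$ is $O(1/\ell)$. Whp no observation is within $1/(n\ell^2)$ of an endpoint, and $\max_i|y_i|\le C\ell$. This proves claim 3, and claim 4 for windows at jumps.

At an unbounded lower end, whp $2/(n\ell)\le U_{(1)}\le U_{(K)}\le\ell/(2n)$. By (15), the density varies by a factor at most $\ell^C$ between the quantiles $1/(n\ell)$ and $\ell/n$. An occupied cell inside this range has mass at least $\ell^{-C}/n$. An occupied cell that leaves the range has mass at least $1/(n\ell)$. The upper end is symmetric. ∎
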